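\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{ejem}[teo]{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}_n}
\newcommand{\EV}{\operatorname{EV}}
\newcommand{\Wg}{\operatorname{Wg}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\widehat B}
\newcommand{\cc}{\mathbf c}
\newcommand{\dd}{\mathsf d}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The cyclic monotone formula for eigenvalues of growing index and its Gaussian correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The formula of Arizmendi and Celestino gives the limit of each eigenvalue of fixed index of a selfadjoint polynomial in $n\times n$ random matrices with discrete spectrum. We add a Gaussian term to this formula and prove comparison theorems for indices up to $o(n)$. For trace class families with nondegenerate power-law asymptotics, and rotated matrices whose moments converge fast enough, we determine the order of all these eigenvalues. We also find the sharp exponent $\theta$ such that the uncorrected formula stays accurate up to index $o(n^\theta)$.
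\end{abstract}

\section{Introduction}

Since Voiculescu's work \cite{Voi}, noncommutative notions of independence have served as rules for computing spectra of large random matrices. When some of the matrices converge to trace class operators, the relevant rule is \emph{cyclic monotone independence}. Collins, Hasebe and Sakuma \cite{CHS} extracted it from work of Shlyakhtenko \cite{Shl}; see \cite{CDG,FH} for later developments. Their model is
$$X=P(A_1,\dots,A_\ell,UB_1U^*,\dots,UB_rU^*),$$
where $U$ is an $n\times n$ Haar unitary, the $A_i$ have discrete limiting spectrum, and each monomial of the selfadjoint polynomial $P$ contains some $A_i$. They proved that every eigenvalue of fixed index converges almost surely. The limits can be computed by the following theorem, in which $\EV$ is the multiset of eigenvalues and a prime means that the state $\tau$ is applied entrywise.

\begin{teo}[Arizmendi and Celestino \cite{AC}]\label{AC}
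Let $\mathbf A_1,\dots,\mathbf A_k$ and $\mathbf B_0,\dots,\mathbf B_k$ be square matrices whose two sets of entries form a cyclically monotone pair, the first set being trace class. Then
$$\EV(\mathbf B_0\mathbf A_1\mathbf B_1\cdots \mathbf A_k\mathbf B_k)=\EV\big(\mathbf A_1\mathbf B_1'\cdots \mathbf A_k(\mathbf B_k\mathbf B_0)'\big).$$
\end{teo}

Collins, Leid and Sakuma \cite{CLS} gave a reduction of this kind for every polynomial, and fluctuations in related finite rank models were found in \cite{CFHLS}. For $X$, these results concern boundedly many eigenvalues. The limiting spectrum accumulates at zero, so they do not decide whether the formula is correct, even in order of magnitude, for the $j$th eigenvalue when $j$ grows with $n$. We prove the following.

\begin{enumerate}
\item Suppose the $A_i$ decay at least like summable powers, and the right side of Theorem \ref{AC} obeys a Weyl law of the order these powers suggest. Then the formula gives the $o(n)$ largest eigenvalues simultaneously, with relative error $o(1)$ (Theorem \ref{first}).
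\item In general the formula needs a correction: each inner factor $\mathbf B_l'$ must be replaced by $\mathbf B_l'+n^{-1/2}\mathbf G_l$, with $\mathbf G_l$ Gaussian. With no hypothesis on the $A_i$, we compare $X$ with the corrected model at all scales up to $o(n)$, allowing an explicit error and a shift of the index (Theorem \ref{main}). For bounded matrices and orthonormal $B_q$ we get relative error $O(n^{-1/3})$, up to an additive term of the size of the $N$th singular values of the $A_i$, for any $N=o(n^{1/3})$ (Theorem \ref{fast}).
\item For trace class families with nondegenerate power-law asymptotics, and $B_q$ whose moments converge fast enough, a Newton polygon attached to $P$ gives the order and the asymptotics of the eigenvalues of index $o(n)$. The cyclic monotone formula sees at most the first vertex of this polygon, and we compute the exponent at which it fails (Theorems \ref{order} and \ref{weyl}).
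\end{enumerate}

For instance, let $A=\operatorname{diag}(j^{-2})$ and $\B=UBU^*$, with $B$ bounded, centered and of variance one. For $X=A^6+A^2\B A^2+A\B A\B A$ the cyclic monotone formula predicts the eigenvalues $j^{-12}$. We show that, in probability,
\begin{equation}\label{three}
\lambda_j(X)\sim\begin{cases}j^{-12},& j\ll n^{1/9},\\ c\,j^{-15/2}n^{-1/2},& n^{1/9}\ll j\ll n^{1/5},\\ c'j^{-5}n^{-1},& n^{1/5}\ll j\ll n,\end{cases}\qquad c,c'>0.
\end{equation}

Relative estimates are known for particular positive models, such as sample covariance matrices \cite{BS} and random feature matrices \cite{PXZ}. Tails of free multiplicative convolutions are a related subject \cite{KS}. Here the polynomial is arbitrary, so cancellation between its terms has to be excluded. To reach index $m$ we delete about $m$ leading eigenvalues of the deterministic matrices, as in the classical Ky Fan argument for Weyl laws, and normalize the trace by $m$. At that scale a centered rotated matrix behaves like a Gaussian matrix of size $\sqrt{m/n}$; for submatrices of a single matrix, compare \cite{MM2}. Symmetries of the Gaussian law then rule out cancellation.

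Section 2 fixes notation and collects tools. The theorems are proved in Section 3, and Section 4 applies them to concrete random matrices.

\section{Preliminaries}

The matrices $A_i,V_i,B_q$ are always deterministic, Hermitian and $n\times n$. We write $\tr=\frac1n\Tr$ and $\B_q=UB_qU^*$, and assume throughout that $\tr$ of each word in the $B_q$ is bounded in $n$. Schatten norms are denoted by $\|\cdot\|_p$. A limit ``for $1\ll j\ll n$'' is one that holds along every sequence with $j\to\infty$ and $j/n\to0$.

\subsection{Cyclic Monotone Independence}

A pair of algebras is \emph{cyclically monotone} for a tracial weight $\omega$ and a tracial state $\tau$ when
$$\omega(a_1b_1\cdots a_kb_k)=\omega(a_1\cdots a_k)\tau(b_1)\cdots\tau(b_k)$$
for $a_l$ in the first algebra and $b_l$ in the second, unital, algebra.

\begin{defi}
Let $P\in M_d(\mathbb C)\otimes\mathbb C\langle x_1,\dots,x_\ell,y_1,\dots,y_r\rangle$, in selfadjoint variables. We call $P$ \emph{admissible} if $P=P^*$ and each monomial contains some $x_i$. Let $\tau$ be a tracial state on $\mathbb C\langle y\rangle$ and $[u]$ the class of $u$ in $L^2(\tau)$. The \emph{reduction} $P'(A)$ is defined linearly by
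$$\cc\otimes u_0v_1u_1\cdots v_ku_k\longmapsto\tau(u_1)\cdots\tau(u_{k-1})\;\cc\otimes[u_0][u_k^*]^*\otimes(v_1\cdots v_k)(A),$$
where the $u_l$ are words in $y$ and the $v_l$ are nonempty words in $x$.
\end{defi}

This is the map of \cite[Theorem 2.1]{CLS}. Only finitely many vectors $[u]$ occur, so $P'(A)$ is a Hermitian matrix. Since $[u^*]^*[u']=\tau(uu')$, the traces of its powers are those given by the cyclic monotone rule. For the product in Theorem \ref{AC}, moving the first factor to the end shows that $P'(A)$ has the same nonzero eigenvalues as the right side there.

\subsection{Comparison of Spectra}

For Hermitian $x$, let $\lambda_1(x)\ge\lambda_2(x)\ge\cdots$ be its positive eigenvalues and $s_1(x)\geq s_2(x)\geq\cdots$ its singular values, both padded with zeros. Let $N_x(t)$ be the number of eigenvalues larger than $t$. We write $x^{(m)}$ for $x$ with its $m-1$ eigenvalues of largest modulus set to zero, breaking ties in a fixed way.

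\begin{defi}
We denote by $\dd_k(x,y)$ the least $\delta\ge0$ such that $\lambda_{j+k}(\pm x)\le\lambda_j(\pm y)+\delta$ and $\lambda_{j+k}(\pm y)\le\lambda_j(\pm x)+\delta$ for all $j\geq 1$ and both signs.
\end{defi}

Thus $\dd_0$ is the uniform distance between the ordered spectra. The definition and Weyl's inequalities give
\begin{equation}\label{dist}
\begin{gathered}
\dd_{k+k'}(x,z)\le\dd_k(x,y)+\dd_{k'}(y,z),\qquad \dd_k(x,y)\le s_{k+1}(x-y),\\
s_{j+2k}(x)\le s_j(y)+\dd_k(x,y).
\end{gathered}
\end{equation}

\begin{lem}\label{mom}
Let $R\geq1$.
\begin{enumerate}
\item Suppose that along a sequence of pairs $(x,m)$ we have $\frac1m\Tr x^k\to M_k$ with $|M_k|\le R^k$, for all $k\ge2$. Let $\nu$ be the measure on $[-R,R]$ with moments $\int s^kd\nu=M_{k+2}$. Then $N_x(t)/m\to\mathcal N(t):=\int_{(t,\infty)}s^{-2}d\nu$ for all but countably many $t>0$. If $m\to\infty$, then $\lambda_{\lceil um\rceil}(x)\to Q(u):=\inf\{t>0:\mathcal N(t)\le u\}$ at each continuity point $u>0$ of $Q$.
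\item For each $\eps>0$ there is $k_0=k_0(R,\eps)$ with the following property. If $m\in\mathbb N$, $|\Tr y^k|\le mR^k$ and $|\Tr x^k-\Tr y^k|\le m/k_0$ for $2\le k\le k_0$, then $\dd_{m-1}(x,y)\le\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
1) The measures $\frac1m\sum\lambda^2\delta_\lambda$, summed over the eigenvalues of $x$, converge weakly to $\nu$ by the method of moments. Both assertions follow.

2) Otherwise take counterexamples with $k_0\to\infty$. Along a subsequence, part 1) applies to $x$ and $y$ with the same $\nu$. Choose finitely many points of convergence $t$, one in each interval $[s,s+\eps]$ with $0\le s\le R+1$, and one in $(R,R+1]$. Eventually $|N_x(t)-N_y(t)|<m$ at all of them, and $N_x(R+1),N_y(R+1)<m$. Hence $N_x(s+\eps)\le N_y(s)+m-1$ for every $s\ge0$. Taking $s=\lambda_j(y)$ gives $\lambda_{j+m-1}(x)\le\lambda_j(y)+\eps$. The other three inequalities follow by symmetry, a contradiction.
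\end{proof}

\begin{lem}\label{fan}
Let $J_n=o(n)$. Suppose $\max_{m\le J_n}m^\alpha\dd_{L(m-1)}(x_n,y_n)\to0$, and $j^\alpha\lambda_j(y_n)\to c<\infty$ for $1\ll j\ll n$. Then $\max_{j\le J_n}j^\alpha|\lambda_j(x_n)-\lambda_j(y_n)|\to0$.
\end{lem}

\begin{proof}
Along a subsequence, the maximizing $j$ is bounded or tends to infinity. In the first case use $m=1$. In the second use $m=\lceil\eps j\rceil$: the limit points of $j^\alpha\lambda_j(x_n)$ lie between $c(1+L\eps)^{-\alpha}$ and $c(1-L\eps)^{-\alpha}$. Let $\eps\to0$.
\end{proof}

\subsection{Integration over the Unitary Group}

For a permutation $\pi$ of $h$ points, $\#\pi$ is its number of cycles and $|\pi|=h-\#\pi$. We write $\Tr_\pi(M_1,\dots,M_h)$ for the product of the traces along the cycles. The Weingarten formula \cite{CS} states that, for $n\geq h$,
\begin{equation}\label{wg}
\E\Tr_\gamma(T_1UM_1U^*,\dots,T_hUM_hU^*)=\sum_{\pi,\rho}\Tr_{\gamma\pi}(T)\Tr_{\rho^{-1}}(M)\Wg(\rho\pi^{-1}),
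\end{equation}
where $\Wg(\pi)=O(n^{-h-|\pi|})$ and $\Wg(\mathrm{id})=n^{-h}(1+O(n^{-2}))$.

With the Hilbert--Schmidt metric, the unitary group satisfies the Poincar\'e inequality $\operatorname{Var}f\le \frac Cn\E|\nabla f|^2$ \cite{MM1}. Applying it to $|f-\E f|^{p/2}$ for $p=4,8,\dots$ and using H\"older's inequality gives
\begin{equation}\label{poinc}
\|f-\E f\|_{L^p}\le C_pn^{-1/2}\|\nabla f\|_{L^p},\qquad p=2,4,8,\dots
\end{equation}

\section{Main Results}

\subsection{Traces at an Intermediate Scale}

Put $B_0=I$, and consider the condition
\begin{equation}\tag{B}\label{B}
\sqrt n\,\tr B_q\to0\quad(1\le q\le r),\qquad \tr(B_pB_q)\to\Gamma_{pq}\quad(0\le p,q\le r).
\end{equation}
Under \eqref{B}, let $G_1,\dots,G_r$ be centered, jointly Gaussian, Hermitian $n\times n$ matrices with $\E\, G_p(a,b)G_q(b',a')=\Gamma_{pq}\delta_{aa'}\delta_{bb'}$. They are real linear combinations of independent unnormalized GUE matrices.

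Let $1\le m\le n$, and let $T_1,\dots,T_h$ be any deterministic matrices with
\begin{equation}\label{size}
\|T_l\|\le1,\qquad\|T_l\|_1\le m.
\end{equation}
Fix a set $S\subset\{1,\dots,h\}$ of \emph{marked} positions, and assume \eqref{B} if $S\ne\emptyset$.
\begin{itemize}
\item For $l\in S$, let $H_l=\sqrt{n/m}\,\B_{q_l}$ and $\tilde H_l=m^{-1/2}G_{q_l}$, with $q_l\ge1$.
\item For $l\notin S$, let $H_l$ be a fixed word in the $\B_q$, and let $\tilde H_l$ be a scalar with $\tilde H_l-\tr H_l\to0$.
\end{itemize}
Let $\eta_n\to0$ bound these last errors and those in \eqref{B}. The constants in this subsection do not depend on $m$, $n$ or the $T_l$.

\begin{prop}\label{comp}
For every permutation $\gamma$, both expectations below are $O(m^{\#\gamma})$, and
$$\big|\E\Tr_\gamma(T_1H_1,\dots,T_hH_h)-\E\Tr_\gamma(T_1\tilde H_1,\dots,T_h\tilde H_h)\big|\le Cm^{\#\gamma}\big(\sqrt{m/n}+\eta_n\big).$$
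\end{prop}

\begin{proof}
By Wick's formula the second expectation is
\begin{equation}\label{wick}
m^{-|S|/2}\prod_{l\notin S}\tilde H_l\sum_\pi\Tr_{\gamma\pi}(T)\prod_{(l,l')\in\pi}\Gamma_{q_lq_{l'}},
\end{equation}
where $\pi$ runs over the pairings of $S$, fixing the other points. By \eqref{size}, every permutation $\pi$ satisfies $|\Tr_{\gamma\pi}(T)|\le m^{\#(\gamma\pi)}\le m^{\#\gamma+|\pi|}$. So \eqref{wick} is $O(m^{\#\gamma})$.

Expand the first expectation by \eqref{wg}. Suppose $\rho$ fixes exactly $b$ marked points. Each contributes a factor $|\tr B_q|\le\eta_n\sqrt{m/n}$. Since $|\pi|\le|\rho|+|\rho\pi^{-1}|$, the term $(\pi,\rho)$ is bounded by
$$Cm^{\#\gamma}\eta_n^b\,(m/n)^e,\qquad e=|\rho|+|\rho\pi^{-1}|-\tfrac12(|S|-b).$$
As $\rho$ moves at least $|S|-b$ points, $2e$ is a nonnegative integer. Moreover $b=e=0$ exactly when $\pi=\rho$ is a pairing of $S$. These terms add up to \eqref{wick} with an error $O(m^{\#\gamma}(\eta_n+n^{-2}))$.
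\end{proof}

When $\gamma=(1\,2\cdots h)$, we have $\#(\gamma\pi)=|S|/2+1$ for noncrossing $\pi$ and $\#(\gamma\pi)\le|S|/2-1$ otherwise. Crossing pairings therefore contribute $O(1/m)$ to \eqref{wick}.

\begin{prop}\label{conc}
Let $f=\Tr(T_1H_1\cdots T_hH_h)$ and $\tilde f=\Tr(T_1\tilde H_1\cdots T_h\tilde H_h)$. Then $\operatorname{Var}\tilde f\le C$, and $\|f-\E f\|_{L^p}\le C_p$ for all $p<\infty$. If $S=\emptyset$, then $\|f-\E f\|_{L^p}\le C_p\sqrt{m/n}$.
\end{prop}

\begin{proof}
Write $f=\Tr(H_lR_l)$, where $R_l=T_{l+1}H_{l+1}\cdots T_l$ is read cyclically. Differentiating along $e^{tZ}U$ gives $|\nabla f|\le\sum_l(\|H_lR_l\|_2+\|R_lH_l\|_2)$. The square of each norm is a trace of the same type as $f$, multiplied by $n/m$ if $l\in S$; in that case $\B_{q_l}^2$ is treated as an unmarked word. By Proposition \ref{comp} such traces are $O(m)$ in every $L^p$. So $\|\nabla f\|_{L^p}$ is $O(\sqrt n)$, and is $O(\sqrt m)$ if $S=\emptyset$. Now use \eqref{poinc}. In the same way, the Gaussian Poincar\'e inequality gives $\operatorname{Var}\tilde f\le\frac Cm\sum_{l\in S}\E\|\tilde R_l\|_2^2\le C$.
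\end{proof}

The case $S=\emptyset$ already extends Theorem \ref{AC} to $o(n)$ eigenvalues.

\begin{teo}\label{first}
Let $(B_1,\dots,B_r)$ converge in distribution to $\tau$, and let $s_j(A_i)\le Cj^{-\alpha_i}$ with $\alpha_i>0$. Assume that all $\alpha_i>1$, or else that the norms $\|B_q\|$ are bounded. Give $x_i$ weight $\alpha_i$ and $y_q$ weight $0$. Let $P$ be admissible, with all monomials of weight at least $\alpha>0$, and put $X=P(A,\B)$. There is $L$ such that for every $J_n=o(n)$, almost surely,
$$\max_{m\le J_n}m^\alpha\,\dd_{L(m-1)}\big(X,P'(A)\big)\to0.$$
If in addition $j^\alpha\lambda_j(P'(A))\to c>0$ for $1\ll j\ll n$, then almost surely
$$\max_{j\le J_n}\left|\frac{\lambda_j(X)}{\lambda_j(P'(A))}-1\right|\to0.$$
\end{teo}

\begin{proof}
Replacing each $A_i$ by $A_i^{(m)}$ changes $X$ and $P'(A)$ by matrices of rank at most $L_0(m-1)$, where $L_0$ depends only on $P$. If all $\alpha_i>1$, put $\bar A_i=A_i^{(m)}$. Otherwise fix a large integer $K$ and put $\bar A_i=A_i^{(m)}-A_i^{(Km)}$. This second truncation costs at most $CK^{-\min\alpha_i}m^{-\alpha}$ in operator norm.

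In both cases the matrices $m^{\alpha_i}\bar A_i$ satisfy \eqref{size} up to a constant. Let $x=m^\alpha P(\bar A,\B)$ and $y=m^\alpha P'(\bar A)$, so that $\|y\|=O(1)$ and $\|y\|_1=O(m)$. Then $\Tr x^k$ is a bounded linear combination of traces $f$ with $S=\emptyset$, and $\Tr y^k$ is the same combination of the $\tilde f$. Propositions \ref{comp} and \ref{conc} and the Borel--Cantelli lemma give, almost surely,
$$\max_{m\le J_n}\tfrac1m|\Tr x^k-\Tr y^k|\to0\quad\text{for every }k.$$
Lemma \ref{mom} yields $\max_m\dd_{m-1}(x,y)\to0$. Use \eqref{dist} with $L=2L_0+1$, and let $K\to\infty$. The last assertion follows from Lemma \ref{fan}, since $j^\alpha\lambda_j(P'(A))$ is bounded below for $j\le J_n$ and large $n$.
\end{proof}

\subsection{General Polynomials}

The reduction may be much smaller than the monomials of $P$, because centered factors standing between two $A$'s are sent to zero. We now keep track of these factors.

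\begin{defi}\label{normal}
Assume \eqref{B}, and let $V_1,\dots,V_\ell$ be arbitrary. A \emph{normal form} is a sum
\begin{equation}\label{X}
X=\sum_w\cc_w\otimes\B_p\,V_{i_0}\B_{q_1}V_{i_1}\cdots\B_{q_\kappa}V_{i_\kappa}\,\B_{p'}
\end{equation}
over a fixed finite set of words $w=(p,i_0,q_1,\dots,q_\kappa,i_\kappa,p')$, with $p,p'\ge0$, $q_l\ge1$ and $\kappa=\kappa(w)\geq0$. The coefficients $\cc_w\in M_d(\mathbb C)$ may depend on $n$, and reversing $w$ replaces $\cc_w$ by $\cc_w^*$. Choose $\xi_0,\dots,\xi_r\in\mathbb R^{r+1}$ with Gram matrix $\Gamma$. The \emph{Gaussian model} of $X$ is
$$Y=\sum_wn^{-\kappa/2}\,\cc_w\otimes\xi_p\xi_{p'}^*\otimes V_{i_0}G_{q_1}V_{i_1}\cdots G_{q_\kappa}V_{i_\kappa}.$$
The terms with $\kappa=0$ form the \emph{cyclic monotone model} $Y_0$.
\end{defi}

Every admissible polynomial has a normal form as soon as the rotated matrices converge in distribution. Indeed, split each word in them into real and imaginary parts, and write each part as its normalized trace plus a centered matrix. The centered matrices are the new $\B_q$. Expand, and take for the $V_i$ the real and imaginary parts of the resulting words in $A$.

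Errors will be measured by
$$\mu_m(V)=\max\Big(s_m(V),\frac1m\sum_{j\ge m}s_j(V)\Big),\qquad \sigma_m=\sum_w\|\cc_w\|\Big(\frac mn\Big)^{\kappa/2}\prod_{l=0}^\kappa\mu_m(V_{i_l}).$$
Let $\sigma_m^+$ be the part of $\sigma_m$ with $\kappa\ge1$. Put $L_0=d\sum_w(\kappa(w)+1)$ and $L=2L_0+1$. We write $X[m]$, $Y[m]$, $Y_0[m]$ for the matrices obtained by replacing each $V_i$ by $V_i^{(m)}$. They differ from $X,Y,Y_0$ in rank at most $L_0(m-1)$.

\begin{prop}\label{single}
For each $\eps>0$ there are $C,\delta>0$ such that for large $n$, all $m\le\delta n$ and every coupling of $U$ and $G$,
$$\Prob\big(\dd_{L(m-1)}(X,Y)>\eps\sigma_m\big)\le C/m^2.$$
\end{prop}

\begin{proof}
If $\sigma_m=0$, then $X[m]$ and $Y[m]$ vanish and there is nothing to prove. Otherwise let $x_m=X[m]/\sigma_m$ and $y_m=Y[m]/\sigma_m$. The matrices $T_i=V_i^{(m)}/\mu_m(V_i)$, with $0/0=0$, satisfy \eqref{size}. Write $x_m$ in terms of the $T_i$, marking the inner letters $\B_{q_l}$. The norms of its coefficients then add up to $1$.

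Hence $\Tr x_m^k$ is a combination of traces $f$, with coefficients of total modulus at most $d$, whose unmarked words are $\B_{p'}\B_p$. As $\xi_{p'}^*\xi_p=\Gamma_{p'p}$, the trace $\Tr y_m^k$ is the same combination of the $\tilde f$.

There are at most $2^h$ noncrossing pairings of $h$ points. So \eqref{wick} gives $\frac1m|\E\Tr y_m^k|\le R^k/2+C_km^{-2}$, with $R$ independent of $k$. Take $k_0(R,\eps)$ from Lemma \ref{mom}. By Proposition \ref{comp}, the expectations of $\Tr x_m^k$ and $\Tr y_m^k$ differ by at most $m/(2k_0)$ for $k\le k_0$, if $\delta$ is small and $n$ is large. We may assume $m$ large, by increasing $C$. By Proposition \ref{conc} and Chebyshev's inequality, the hypotheses of Lemma \ref{mom} fail with probability at most $C/m^2$. Conclude by \eqref{dist}.
\end{proof}

\begin{teo}\label{main}
Let $X$ be any normal form and let $J_n=o(n)$.
\begin{enumerate}
\item One can couple $U$ and $G$ so that for every $\eps>0$, with probability tending to one,
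$$\dd_{L(m-1)}(X,Y)\le\eps\sigma_m\qquad\text{for all }m\le J_n.$$
\item For every $\eps>0$ there is $K$ such that, almost surely for large $n$,
$$\dd_{L(m-1)}(X,Y_0)\le\eps\sigma_m+K(1+n^\eps/m)\,\sigma_m^+\qquad\text{for all }m\le J_n.$$
\end{enumerate}
\end{teo}

For bounded coefficients and bounded trace norms, $\sigma_1=O(1)$ and $\sigma_1^+=O(n^{-1/2})$. The case $m=1$ of part 2) is then the known approximation of the spectrum by the cyclic monotone one.

\begin{proof}
1) The bound in Proposition \ref{single} is summable, so it suffices to find one coupling that works for each fixed $m$. For fixed $m$, $\Tr y_m^2$ is tight, and $|\Tr y_m^k|\le(\Tr y_m^2)^{k/2}$ for $k\geq2$. By Lemma \ref{mom}, it is therefore enough that $f-\tilde f\to0$ in probability for each trace occurring in the previous proof.

By unitary invariance and Gram--Schmidt, we may assume for every $N$ that the first $N$ eigenvectors of each $V_i$ lie in the span of the first $\ell N$ coordinates. Let $\Pi$ be the projection onto that span. For $N>m$,
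$$\|T_i(1-\Pi)\|\le m/(N-m).$$
Apply Proposition \ref{comp} with $m=1$ and matrix units as the $T_l$. It shows that the entries of the $\sqrt n\,\B_q$ converge jointly in law to those of infinite Gaussian matrices. By Skorokhod's theorem we may make each entry converge almost surely. We let $G_q$ be the $n\times n$ corner of the limit, and sample $U$ conditionally on $\B$. This is the coupling.

Fix $m$ and $N$. The conditional expectation $F(G)$ of $\tilde f$ given the corners $\Pi G_q\Pi$ is a polynomial of bounded degree in finitely many entries. It is bounded in $L^2$, so its coefficients can be chosen bounded in $n$. The Gaussian Poincar\'e inequality in the remaining entries gives
$$\E|\tilde f-F(G)|^2\le C\sum_{l\in S}\E\big(\|(1-\Pi)\tilde R_l\|_2^2+\|\tilde R_l(1-\Pi)\|_2^2\big)\le\frac{C_m}{N-m}.$$
For the last step, note that $\tilde R_l$ begins and ends with some $T_i$. Each squared norm is thus a trace containing a factor $T_i(1-\Pi)T_i$, whose trace norm is at most $m^2/(N-m)$, and \eqref{wick} applies.

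Entries are traces against matrix units, so Proposition \ref{comp} also gives
$$\E|f-F(\sqrt n\,\B)|^2=\E|\tilde f-F(G)|^2+o(1).$$
Finally $F(\sqrt n\,\B)-F(G)\to0$ almost surely. Let $n\to\infty$ and then $N\to\infty$.

2) Let $K\geq 1$, $\rho_m=\sigma_m+K(1+n^\eps/m)\sigma_m^+$, $x=X[m]/\rho_m$ and $y=Y_0[m]/\rho_m$. Then $\|y\|\le C$ and $\|y\|_1\le Cm$, with $C$ independent of $K$. Expand $\frac1m\Tr x^k$ as before.

The unmarked terms have expectation $\frac1m\Tr y^k+o(1)$, uniformly in $m\le J_n$, and fluctuations $O(n^{-1/2})$ in every $L^p$. The other terms have coefficients of total modulus at most $dk\min(1/K,mn^{-\eps})$. Their expectation is thus $O(1/K)$ and their fluctuations are $O(n^{-\eps})$ in every $L^p$. For large $K$, Borel--Cantelli and Lemma \ref{mom} give $\dd_{m-1}(x,y)\le\eps$ for all $m\le J_n$, almost surely for large $n$. Use \eqref{dist} and rename $\eps K$ as $K$.
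\end{proof}

\subsection{Rapidly Decaying Spectra}

A shift of the index is costly when the $V_i$ decay quickly. For that case we construct an exact coupling of growing corners. In this subsection we assume
\begin{equation}\label{ortho}
\sup_n\|B_q\|<\infty,\qquad\tr(B_pB_q)=\delta_{pq}\quad(0\le p,q\le r).
\end{equation}
When $\Gamma$ is invertible, Gram--Schmidt produces the second condition.

The exponent below is familiar from the approximation of Wishart matrices by the GOE \cite{BDER,JL}. Bounding Fisher information by integration by parts is a standard device; see for instance \cite{LNP}.

\begin{prop}\label{tv}
Let $\Pi$ be a deterministic projection of rank $N$. The laws of $(\sqrt n\,\Pi\B_q\Pi)_{q=1}^r$ and $(\Pi G_q\Pi)_{q=1}^r$ are at total variation distance at most $C\sqrt{N^3/n}$.
\end{prop}

\begin{proof}
We may assume $N^3/n$ small. Put $K_{pq}=\Pi\B_p\B_q\Pi$ and $\delta(U)=\max_{p,q\ge0}\|K_{pq}-\delta_{pq}\Pi\|$. The function $\delta$ is $C$-Lipschitz. L\'evy's concentration inequality for $\langle v,\B_p\B_qv\rangle$, with $v$ in a net of the unit sphere of the range of $\Pi$, gives $\Prob(\delta>t)\le e^{CN-cnt^2}$. Hence
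\begin{equation}\label{delta}
\E\delta^4\le C(N/n)^2.
\end{equation}

Let $\mathcal H$ be the real Hilbert space of $r$-tuples $T$ of Hermitian matrices with $T_q=\Pi T_q\Pi$. Then $(\Pi G_q\Pi)_q$ is standard Gaussian in $\mathcal H$. Let $F(U)=(\sqrt n\,\Pi\B_q\Pi)_q$, so $|F|\le C\sqrt{nN}\,\delta$. Summing over an orthonormal basis of skew-Hermitian $Z$, we have $\sum_Z[Z,[Z,M]]=-2nM+2(\Tr M)I$. Therefore $\Delta F=-2nF$. The vector field
$$u_T=\frac1{2n}\nabla\langle F,T\rangle=\frac1{2\sqrt n}\sum_q[T_q,\B_q]$$
satisfies $\operatorname{div}u_T=-\langle F,T\rangle$ and $|u_T|\le C|T|/\sqrt n$. The derivative of $F$ along $u_T$ is $\Lambda T$, where
$$(\Lambda T)_p=\frac12\sum_{q\geq1}\big(T_qK_{qp}+K_{pq}T_q-K_{q0}T_qK_{0p}-K_{p0}T_qK_{0q}\big).$$
Thus $\|\Lambda-1\|\le C\delta$. Choose a fixed Lipschitz function $0\le\chi\le1$ of $\delta$, equal to $1$ near $\delta=0$, on whose support $\|\Lambda-1\|\le1/2$.

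For smooth $g$ on $\mathcal H$ we have $(\partial_Tg)(F)=\sum_e\langle\Lambda^{-1}T,e\rangle\,u_e(g\circ F)$ on that support, with $e$ running over an orthonormal basis. Integration by parts gives
\begin{equation}\label{ibp}
\E\big[\chi^2\big((\partial_Tg)(F)-\langle F,T\rangle g(F)\big)\big]=\E\big[\chi\, g(F)\langle R,T\rangle\big],
\end{equation}
where
$$\langle R,T\rangle=\chi\langle F,(\Lambda^{-1}-1)T\rangle+\chi\sum_e\big\langle\Lambda^{-1}(u_e\Lambda)\Lambda^{-1}T,e\big\rangle-2u_{\Lambda^{-1}T}\chi .$$
Let $|T|=1$ and $T'=\Lambda^{-1}T$. The first term is $O(\sqrt{nN}\,\delta^2)$ and the third is $O(n^{-1/2})$.

The sum in the second term is the trace of $e\mapsto\Lambda^{-1}(u_e\Lambda)T'$. This map is a sum of boundedly many compositions. Each consists of a map $e\mapsto u_eK_{pq}$, of norm $O(n^{-1/2})$, a left or right multiplication by a component of $T'$, and maps of bounded norm. On $N\times N$ matrices, multiplication by $T'_q$ has trace norm $N\|T_q'\|_1=O(N^{3/2})$. So the second term is $O(\sqrt{N^3/n})$. With \eqref{delta} we get $\E|R|^2\le CN^3/n$.

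Let $\nu$ be the law of $F$ under the weight $\chi^2/\E\chi^2$. By \eqref{ibp}, $\nu$ has a density with respect to the standard Gaussian law, and its logarithmic gradient is the weighted conditional expectation of $-R/\chi$ given $F$. The relative Fisher information is therefore at most $\E|R|^2/\E\chi^2$. By the Gaussian logarithmic Sobolev inequality, the relative entropy is at most half of this. Pinsker's inequality then bounds the total variation distance by $C\sqrt{N^3/n}$. Finally, $\nu$ is within $1-\E\chi^2\le C(N/n)^2$ of the law of $F$.
\end{proof}

\begin{teo}\label{fast}
Let $X$ be a normal form satisfying \eqref{ortho}, with $\|V_i\|$ and $\|\cc_w\|$ bounded, and let $1\leq N=o(n^{1/3})$. One can couple $U$ and $G$ so that, with probability tending to one, for all $j$,
$$|\lambda_j(\pm X)-\lambda_j(\pm Y)|\le n^{-1/3}\lambda_j(\pm Y)+C\max_is_{N+1}(V_i).$$
In particular, if the $V_i$ have rank $o(n^{1/3})$, then $Y$ gives every nonzero eigenvalue of $X$, however small, with relative error at most $n^{-1/3}$.
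\end{teo}

\begin{proof}
Keep only the first $N$ eigenvalues of each $V_i$. With probability tending to one $\|G_q\|\le3\sqrt n$ for all $q$, and then this changes $X$ and $Y$ by at most $C\max_is_{N+1}(V_i)$ in norm. So we may assume $V_i=\Pi V_i\Pi$, with $\Pi$ of rank $\ell N$.

By Proposition \ref{tv} we can arrange that $\sqrt n\,\Pi\B_q\Pi=\Pi G_q\Pi$ for all $q\geq1$, with probability tending to one. On this event
$$X=WYW^*,\qquad W=\sum_pI_d\otimes\xi_p^*\otimes\B_p\Pi.$$
The matrix $Y$ is supported on the range of $I\otimes I\otimes\Pi$. On that range $\|W^*W-1\|\le(r+1)\delta$, which by \eqref{delta} is at most $n^{-1/3}$ with probability tending to one. As in \cite{BS}, we finish with Ostrowski's theorem: a congruence multiplies each ordered eigenvalue by a factor lying between the extreme eigenvalues of $W^*W$.
\end{proof}

\subsection{Power-Law Spectra and the Range of the Formula}

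In this subsection $\Gamma$ is invertible, and the coefficients in \eqref{X} are independent of $n$ and not all zero. We use the following conditions, for some exponents $\alpha_i>1$. The $V_i$ need not commute.
\begin{itemize}
\item[(W1)] $s_j(V_i)\le Cj^{-\alpha_i}$.
\item[(W2)] There is $c_0>0$ such that $s_j(\sum t_iV_i)\ge c_0|t|j^{-\alpha}$ for $j\le c_0n$, for every real combination of matrices $V_i$ with the same exponent $\alpha$.
\item[(W3)] For every nonempty word in the matrices $m^{\alpha_i}V_i^{(m)}$, its trace divided by $m$ converges for $1\ll m\ll n$.
\end{itemize}
Put $\alpha(w)=\sum_l\alpha_{i_l}$ and $\Sigma=\{(\alpha(w),\kappa(w)):\cc_w\ne0\}$. For $z=(\alpha,\kappa)$, let
$$\phi_z(j)=j^{-\alpha}(j/n)^{\kappa/2},\qquad\phi(j)=\max_{z\in\Sigma}\phi_z(j).$$
At $j=n^\theta$ the dominant point minimizes $\theta\alpha+(1-\theta)\kappa/2$. It thus runs along the Newton polygon of $\Sigma$ as $\theta$ goes from $0$ to $1$. Condition (W1) gives $\sigma_m\le C\phi(m)$, and $\phi(j)\asymp\phi(m)$ whenever $j\asymp m$.

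\begin{prop}\label{nocancel}
Assume (W1) and (W2). There is $c_1>0$ such that
$$\Prob\big(s_{\lceil c_1m\rceil}(Y)\ge c_1\phi(m)\big)\ge c_1\qquad\text{for }1/c_1\le m\le c_1n.$$
\end{prop}

\begin{proof}
Along a sequence with $1\ll m\ll n$, call a random matrix $Z$ \emph{negligible} if $s_{\lceil\eps m\rceil}(Z)\to0$ in probability for every $\eps>0$. This property depends only on the law. It is preserved by linear combinations and by multiplication by contractions. If the proposition fails, then along some such sequence
$$\frac Y{\phi(m)}=\sum_w\hat\cc_w\otimes\xi_p\xi_{p'}^*\otimes m^{\alpha(w)-\kappa/2}V_{i_0}G_{q_1}\cdots G_{q_\kappa}V_{i_\kappa}$$
is negligible. Here the rescaled coefficients $\hat\cc_w$ are bounded, and along a subsequence they converge, not all to zero.

For each $\eps$, the value $s_{\lceil\eps m\rceil}$ of each last tensor factor is tight. To see this, truncate the $V_i$ at a small multiple of $m$ and bound the Hilbert--Schmidt norm by \eqref{wick}. We may therefore replace the $\hat\cc_w$ by their limits. Call the resulting negligible matrix $Z(G)$. From now on $\kappa$ is the largest $\kappa(w)$ with $\hat\cc_w\ne0$.

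\emph{Decoupling.} Let $G^1,\dots,G^\kappa$ be independent copies of $G$. For signs $\epsilon_l$, the tuple $\kappa^{-1/2}\sum_l\epsilon_lG^l$ has the law of $G$. Evaluate $Z$ there, multiply by $\epsilon_1\cdots\epsilon_\kappa$ and sum over the signs. By the polarization identity, the symmetric multilinear form of the part of degree $\kappa$, evaluated at $(G^1,\dots,G^\kappa)$, is negligible. If $\kappa=0$, omit this step.

\emph{Removing the leading eigenvectors.} Let $E$ project onto the orthogonal complement of the first $m-1$ eigenvectors of all the $V_i$. The map $M\mapsto2EME-M$ is orthogonal on Hermitian matrices, so it preserves the law of each $G^l$. Averaging it with the identity, one variable at a time, replaces $G^l$ by $EG^lE$. Then multiply by $E$ on both sides. With $T_i=m^{\alpha_i}EV_iE$, we find that
$$Z'=m^{-\kappa/2}\sum_{\pi\in S_\kappa}\ \sum_{\kappa(w)=\kappa}\hat\cc_w\otimes\xi_p\xi_{p'}^*\otimes T_{i_0}G_{q_1}^{\pi(1)}T_{i_1}\cdots G_{q_\kappa}^{\pi(\kappa)}T_{i_\kappa}$$
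is negligible. Since $EV_iE=EV_i^{(m)}E$, the $T_i$ satisfy \eqref{size} up to a constant.

\emph{The second moment tends to zero.} Write one of the words in $Z'$ as $T_{i_0}R$, including $m^{-\kappa/2}$ in $R$. By independence, $\E RR^*$ is a bounded multiple of $I$. The spectral decomposition of $T_{i_0}$ then gives $\E\|T_{i_0}R\|_1\le C\|T_{i_0}\|_1$. So $\E\|Z'\|_1\le Cm$. Wick's formula also gives $\E\|Z'\|_4^4\le Cm$ and $\E\|Z'\|_2^4\le Cm^2$. Now
$$\|Z'\|_2^2\le\sqrt{\eps m}\,\|Z'\|_4^2+s_{\lceil\eps m\rceil}(Z')\,\|Z'\|_1 .$$
Hence $\frac1m\|Z'\|_2^2\to0$ in probability, and also in mean, by uniform integrability.

\emph{The second moment is bounded below.} In $\E\Tr Z'Z'^*$, two permutations $\pi,\tilde\pi$ allow just one Wick pairing, and it is noncrossing only if $\pi=\tilde\pi$. With $\Theta_{ii'}=\frac1m\Tr T_iT_{i'}$, we get
$$\frac1m\E\|Z'\|_2^2=\kappa!\sum_{w,\tilde w}\Tr(\hat\cc_w\hat\cc_{\tilde w}^*)\,\Gamma_{p\tilde p}\Gamma_{p'\tilde p'}\prod_{l=1}^\kappa\Gamma_{q_l\tilde q_l}\prod_{l=0}^\kappa\Theta_{i_l\tilde\imath_l}+O(m^{-2}).$$
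This quadratic form is a tensor product of copies of $\Theta$ and of principal submatrices of $\Gamma$. We reach a contradiction if the least eigenvalue of $\Theta$ stays away from zero.

Suppose it does not. Then $\frac1m\|\sum t_iT_i\|_2^2\to0$ along a subsequence, for some fixed real $t\ne0$. As $E$ has corank less than $\ell m$, it follows that $s_{km}(\sum t_im^{\alpha_i}V_i)\to0$ for every $k\ge2\ell+1$. Let $\alpha$ be the least exponent with $t_i\ne0$. By (W1), (W2) and Weyl's inequality, this singular value is eventually at least $ck^{-\alpha}-Ck^{-\alpha'}$, with $\alpha'>\alpha$ and $c,C>0$ independent of $k$. That is positive for large $k$, a contradiction.
\end{proof}

\begin{teo}\label{order}
Assume (W1) and (W2). For every $\eps>0$ there are $c,C>0$ such that for large $n$, with probability at least $1-\eps$,
$$c\,\phi(j)\le s_j(X)\le C\phi(j)\qquad\text{for all }j\le cn.$$
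\end{teo}

\begin{proof}
By Propositions \ref{comp} and \ref{conc}, $\frac1m\Tr(X[m]/\phi(m))^2$ has bounded mean and variance $O(m^{-2})$. So for large $K$ it is at most $K^2$ for all $m\leq n$, with probability at least $1-\eps/2$. Then $s_{m+L_0(m-1)}(X)\le K\phi(m)$. Taking $m=\lceil j/(L_0+1)\rceil$ gives the upper bound.

For the lower bound, take $X$ and $Y$ independent. Proposition \ref{nocancel} with $m=\lceil2j/c_1\rceil$ shows that $s_{2j}(Y)\ge2c_2\phi(j)$ with probability at least $c_1$, for some $c_2>0$. If also $s_j(X)<c_2\phi(j)$, then \eqref{dist} gives $\dd_{L(m'-1)}(X,Y)>c_2\phi(j)$ for $m'=\lceil j/(2L)\rceil$. Since $\sigma_{m'}\le C\phi(j)$, Proposition \ref{single} and independence yield
$$c_1\,\Prob\big(s_j(X)<c_2\phi(j)\big)\le C/j^2\qquad(j\le cn).$$
Sum over $j\ge j_0$, with $j_0$ large. For $j<j_0$ use $s_j\ge s_{j_0}$ and decrease $c$.
\end{proof}

\begin{teo}\label{weyl}
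Assume (W1), (W2) and (W3).
\begin{enumerate}
\item Let $z\in\Sigma$. Along any sequence with $1\ll j\ll n$ and $\phi_{z'}(j)=o(\phi_z(j))$ for all other $z'\in\Sigma$, we have $\lambda_j(\pm X)/\phi_z(j)\to c_z^\pm$ in probability. The constants do not depend on the sequence or on the coefficients of words of other types, and $c_z^++c_z^->0$.
\item For each $\theta\in(0,1)$ there are nonincreasing functions $F^\pm$ such that $\lambda_{\lceil tn^\theta\rceil}(\pm X)/\phi(n^\theta)\to F^\pm(t)$ in probability, at every continuity point $t>0$.
\item Suppose $\Sigma$ contains a point with $\kappa=0$. Let $\alpha_*=\min\{\alpha:(\alpha,0)\in\Sigma\}$ and
$$\theta_*=\min\Big\{\frac\kappa{\kappa+2(\alpha_*-\alpha)}:(\alpha,\kappa)\in\Sigma,\ \alpha<\alpha_*\Big\},$$
with $\theta_*=1$ if the set is empty. If $J_n=o(n^{\theta_*})$, then almost surely
$$\max_{j\le J_n}\frac{|\lambda_j(\pm X)-\lambda_j(\pm Y_0)|}{s_j(Y_0)}\to0.$$
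If $\theta_*<1$ and $n^{\theta_*}\ll j\ll n$, then $s_j(X)/s_j(Y_0)\to\infty$ in probability.
\end{enumerate}
\end{teo}

\begin{proof}
1) Fix $u>L$ and let $m=\lceil j/u\rceil$. By Propositions \ref{comp} and \ref{conc}, \eqref{wick} and (W3), the traces $\frac1m\Tr(X[m]/\phi_z(m))^k$ converge in probability. The limits are sums over noncrossing pairings, so they grow at most exponentially in $k$. They involve only words of type $z=(\alpha,\kappa)$, and depend neither on $u$ nor on the sequence. Let $Q$ be the function given by Lemma \ref{mom}, and put $\beta=\alpha-\kappa/2$.

The rank of $X-X[m]$ is at most $L_0(m-1)$, where $L_0<L$, and $\phi_z(m)/\phi_z(j)\to u^\beta$. Hence
$$u^\beta Q(u+L)-o_{\Prob}(1)\le\lambda_j(X)/\phi_z(j)\le u^\beta Q(u-L)+o_{\Prob}(1).$$
The middle term does not involve $u$, so $\sup_uu^\beta Q(u+L)\le\inf_uu^\beta Q(u-L)<\infty$. It follows that $u^\beta Q(u)$ has a finite limit $c_z^+$ as $u\to\infty$, and that the middle term converges to it. The same argument applies to $-X$. Since $s_{2j}(X)\le\max_\pm\lambda_j(\pm X)$, Theorem \ref{order} gives $c_z^++c_z^->0$.

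2) Take $m=\lceil\eps n^\theta\rceil$. All the ratios $\phi_z(m)/\phi(n^\theta)$ converge. As above, there is a nonincreasing $Q_\eps$ such that, for $t>L\eps$,
$$Q_\eps(t+L\eps)-o_{\Prob}(1)\le\lambda_{\lceil tn^\theta\rceil}(X)/\phi(n^\theta)\le Q_\eps(t-L\eps)+o_{\Prob}(1).$$
Put $F^+(t)=\inf_{\eps<t/L}Q_\eps(t-L\eps)$. Then $Q_\eps(t+L\eps)\ge F^+(t+2L\eps)$, and the claim follows. Treat $-X$ in the same way.

3) The matrix $Y_0$ is the Gaussian model of the part of $X$ with $\kappa=0$, and it is deterministic. Proposition \ref{nocancel}, monotonicity and (W1) thus give $s_j(Y_0)\asymp j^{-\alpha_*}$ for $j\le cn$. The argument of 1), applied to $Y_0[m]$, shows that $j^{\alpha_*}\lambda_j(\pm Y_0)$ converges for $1\ll j\ll n$.

By the definition of $\theta_*$, every $z\in\Sigma$ satisfies
\begin{equation}\label{crit}
m^{\alpha_*}\phi_z(m)\le\big(m^{1/\theta_*}/n\big)^{\kappa/2}.
\end{equation}
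For $m\le J_n$ we obtain $m^{\alpha_*}\sigma_m\le C$ and $m^{\alpha_*}\sigma_m^+\le C(m^{1/\theta_*}/n)^{1/2}$. Consider $m\le n^\eps$ and $m>n^\eps$ separately. For small $\eps$, this shows that $(1+n^\eps/m)m^{\alpha_*}\sigma_m^+\to0$ uniformly. By part 2) of Theorem \ref{main}, $\max_{m\le J_n}m^{\alpha_*}\dd_{L(m-1)}(X,Y_0)\to0$ almost surely. Lemma \ref{fan} gives the first assertion.

If $\theta_*<1$, equality holds in \eqref{crit} for the point defining $\theta_*$. So $j^{\alpha_*}\phi(j)\to\infty$ when $j\gg n^{\theta_*}$, and Theorem \ref{order} gives the second assertion.
\end{proof}

\section{Applications to Random Matrices}

We first give a class of matrices for which Theorems \ref{order} and \ref{weyl} cover every admissible polynomial. For $k=1$ it contains a single matrix with eigenvalues asymptotic to $j^{-\gamma}$, $\gamma>1$. For $k>1$ it contains noncommuting families.

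\begin{prop}\label{appl}
Let $a_1\ge a_2\ge\cdots>0$ with $ja_j\to1$, let $n=kN$ with $k$ fixed, and put $D=\operatorname{diag}(a_1,\dots,a_N)$. Let $A_i=D^{\gamma_i}\otimes M_i$, with $\gamma_i>1$ and fixed Hermitian $M_i\in M_k(\mathbb C)$. Suppose that for every polynomial $u$ we have $\tr u(B)=\tau(u)+o(n^{-1/2})$, and that $u(B)=0$ whenever $\tau(u^*u)=0$.

Then for every admissible $P$, the matrix $P(A,\B)$ is either zero or has a normal form satisfying the hypotheses of Theorem \ref{weyl}. Its cyclic monotone model $Y_0$ has the same nonzero eigenvalues as $P'(A)$.
\end{prop}

\begin{proof}
Expand the words in $y$, modulo null polynomials, in a selfadjoint orthonormal system of $L^2(\tau)$ that starts with $1$. This gives \eqref{B} with $\Gamma=I$, and the coefficient of $1$ in a word $u$ is $\tau(u)$. The terms with $\kappa=0$ therefore reproduce $P'(A)$.

Choose a basis of $M_k(\mathbb C)$ made of Hermitian unitaries. Each word in $A$ is a combination, with coefficients independent of $n$, of matrices $V_i=D^{\alpha_i}\otimes H_i$ with $H_i$ in that basis. Conditions (W1) and (W2) follow from $a_j\asymp1/j$ and linear independence. The traces in (W3) are Riemann sums, with limit
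$$\frac1k\Tr(H_{i_1}\cdots H_{i_h})\int_1^\infty(k/t)^{\alpha_{i_1}+\dots+\alpha_{i_h}}\,dt.\qedhere$$
\end{proof}

\begin{ejem}
Let $A=D^\gamma$ and $B$ be as in Proposition \ref{appl}, with $B$ of nonzero limiting variance. For the anticommutator $A\B+\B A$ and the commutator $\mathrm i(A\B-\B A)$ we have $\Sigma=\{(\gamma,0)\}$. For $A+\B A\B A\B$, the set $\Sigma$ contains $(\gamma,0)$ and its other points have $\alpha=2\gamma$. In all three cases $\theta_*=1$. So the formulas of \cite{CHS,AC} for these polynomials hold, in the sense of part 3) of Theorem \ref{weyl}, for the $o(n)$ largest eigenvalues.
\end{ejem}

\begin{ejem}
We prove \eqref{three}. Here $\Sigma=\{(12,0),(8,1),(6,2)\}$, so $\theta_*=1/9$, and the second crossover is at $n^{1/5}$. Theorem \ref{weyl} gives the three regimes. We have $c'>0$ because $A\B A\B A$ is positive semidefinite. In the middle regime the odd limiting moments vanish, so $c^+=c^-=c>0$. In that regime the negative eigenvalues are as large as the positive ones, although $Y_0\geq0$.

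The constant $c$ can be computed. Decompose a noncrossing pairing according to the partner of its first point. The even limiting moments then satisfy $\sum_{p\ge1}M_{2p}(-y)^p=\int_1^\infty(g(t)-1)\,dt$, where $g=1-ht^{-8}g$ and $h=y\int_1^\infty t^{-8}g\,dt$. With $\nu$ as in Lemma \ref{mom}, this reads
$$\int\frac{y\,d\nu(s)}{1+ys^2}=\int_1^\infty\frac{h\,dt}{t^8+h},\qquad h=y\int_1^\infty\frac{dt}{t^8+h}.$$
The second equation defines an increasing analytic function $h(y)$, so the first extends to all $y>0$.

Put $S(x)=\int_0^\infty\frac{dt}{1+t^x}=\frac{\pi/x}{\sin(\pi/x)}$. As $y\to\infty$, the right side of the first equation is asymptotic to $S(8)(S(8)y)^{1/15}$. In particular $\nu(\{0\})=0$. The left side then equals $2\int_0^\infty\frac{yQ(u)^2}{1+yQ(u)^2}\,du$. Since $Q(u)\sim cu^{-15/2}$, it is asymptotic to $2S(15)(c^2y)^{1/15}$. Hence
$$c=S(8)^8\,\big(2S(15)\big)^{-15/2}.$$
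\end{ejem}

\begin{ejem}
The numerical examples in \cite{AC} use the geometric spectrum $2^{-j}$. Let the $V_i$ be powers of $A=\operatorname{diag}(2^{-j})$, let the coefficients be bounded, and assume \eqref{ortho}. Apply Theorem \ref{fast} with $N=\lceil 2n^b\rceil$, where $0<b<1/3$. With probability tending to one, the Gaussian model gives every eigenvalue of $X$ of modulus at least $2^{-n^b}$ with relative error $O(n^{-1/3})$.
\end{ejem}

\begin{ejem}
Two of our restrictions cannot be dropped. First, let $B$ be a projection of rank $\lfloor\delta n\rfloor$ and $A=\operatorname{diag}(j^{-2})$. Then $\B A\B$ has rank at most $\delta n$, while its reduction has the eigenvalues $\delta j^{-2}$. So the range $o(n)$ in Theorem \ref{first} cannot be replaced by a universal fraction of $n$.

Second, let $A=\operatorname{diag}(1/j)$, let $B$ be bounded, centered and of variance one, and put $X=A\B A\B A$. Then $X_{11}=\sum_jj^{-1}|\B_{j1}|^2$. By Proposition \ref{comp}, the variables $n|\B_{j1}|^2$ have means $1+o(1)$, bounded variances and covariances $o(1)$, uniformly. So $X_{11}\sim n^{-1}\log n$ in probability, whereas $\phi(1)=1/n$. Theorem \ref{order} thus fails at $\alpha_i=1$, the boundary of the trace class.
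\end{ejem}

\end{document}
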